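# Tight Information Bounds for Online Learning Based Risk-Averse Control of Constrained Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how well a constrained linear system can be controlled while the law of its disturbances is learned online. We assume known dynamics, bounded exogenous disturbances, compact convex hard constraints, a strongly convex stage cost, and a backup policy that satisfies all constraints robustly with a margin. The true disturbance law may be arbitrarily time-varying and dependent. The learner is also arbitrary. It enters only through its redundancy $\kappa$, the Kullback–Leibler divergence between the true and the predicted law over $T$ steps.

We first show that the policy that is optimal for the learner's model, subject to a recoverability constraint, has expected cost within $O((\kappa+1)\log T)$ of the best causal controller that knows the true law and obeys the same constraints. Given a bound $\kappa\le K$ with $1\le K\le T$, this becomes $O(K\log(eT/K))$, and for some plants no controller achieves a smaller order. We then compare with an oracle that obeys the Conditional Value-at-Risk (CVaR) constraints of the true law. For $K\le V\le\sqrt{KT}$, expected cumulative violation $O(V)$ is achievable together with regret $O(KT/V)$, and for some plants these two orders cannot both be improved. Hard constraints hold for every disturbance sequence. The controllers are defined by convex programs over causal policies, and no bound on their computational cost is claimed.

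## 1. Introduction

Stochastic Model Predictive Control (MPC) uses a disturbance distribution for two purposes: to evaluate costs and to tighten constraints (Lorenzen et al., 2017; Mesbah, 2016). When that distribution is unknown and changes over time, it has to be learned in closed loop. An update can then tighten a constraint faster than the plant can respond.

Ning and You (2021) addressed this difficulty for CVaR constraints. They learn an ambiguity set with a Dirichlet Process Mixture Model (DPMM) and accept an update only if the shifted previous solution remains feasible. This secures recursive feasibility and stability under time-varying distributions. Their theorems do not say how often the *true* risk constraints fail, or how close the cost comes to that of a controller that knows the distribution. They therefore leave open what a good learner is worth in closed loop.

Related work falls into two groups. The first concerns constraint satisfaction. Examples are the control of average violations (Korda et al., 2014), learning-based distributionally robust MPC for Markov jump systems (Schuurmans & Patrinos, 2023), and the control of empirical CVaR on adversarial loss sequences (Chen et al., 2026).

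The second concerns regret. Without constraints, polylogarithmic regret against linear controllers is attainable for adversarial disturbances (Foster & Simchowitz, 2020; Simchowitz, 2020), and linear-quadratic regret under drift reduces to an error in predicting means (Fiechtner & Blanchet, 2026). With constraints, regret of order $\sqrt T$, up to logarithms, is known against safe linear controllers (Li et al., 2021) and for the chance-constrained adaptive regulator (Hutchinson et al., 2026). Xu (2026) treats general policy classes by tracking their counterfactual trajectories. Wang et al. (2026) obtain fast rates for discounted problems with i.i.d. noise under regularity conditions on the action-value function and its estimate.

Information theory suggests a more general answer. For bounded losses without dynamics or constraints, acting optimally for a model with redundancy $\kappa$ has regret $O(\sqrt{\kappa T})$ (Merhav & Feder, 1998). For log-optimal investment the loss is at most $\kappa$ (Barron & Cover, 1988). Two obstacles separate these facts from constrained control. First, a controller at the boundary of its feasible set cannot immediately act on what it learns, while a permanent safety margin can cost $\Omega(T)$. Second, the risk constraints themselves are unknown, and a model error on a rare event can restrict the controller at every step.

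This paper overcomes both obstacles. Its main contributions, under Assumptions 1–3 below, are:

- An information inequality for the model-optimal recoverable policy. Its regret against all causal controllers with the same constraints is $O((\kappa+1)\log T)$, for every learner and every true law (Theorem 1).
- A plant for which the order $K\log(T/K)$ is unavoidable at redundancy $K$ (Theorem 2).
- A controller with regret $O(KT/V)$ and true CVaR violation $O(V)$, for $\kappa\le K\le V\le\sqrt{KT}$ and $K\ge 1$, without stationarity or independence (Theorem 3).
- A plant for which this trade-off is optimal, and for which the balanced rate cannot be attained at all redundancies at once (Theorem 4).

To our knowledge, no earlier result bounds the regret and risk of constrained control by the redundancy of an arbitrary learner.

Several ingredients are borrowed. The exponential inequality in Theorem 1 has the form of competitive optimality for portfolios (Bell & Cover, 1988), known in statistical learning as the central condition (van Erven et al., 2015). Its proof uses exponential weights (Vovk, 1990), counterfactual trajectories (cf. Xu, 2026), buffer zones (Li et al., 2021), and an accept-or-reject test in the spirit of Ning and You (2021). The new step is to reserve a margin that is *quadratic* in the pending update. An update can then be rejected only when strong convexity has already paid for the delay.

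Section 2 states the problem, Section 3 defines the controllers, and Section 4 gives their properties. Section 5 applies the results to the DPMM, and Section 6 concludes. The proofs are in the appendices.

*Notation:* $|\cdot|$ is the Euclidean norm, $[H]_i$ is the $i$-th row of $H$, and $(y)^+=\max(y,0)$. Inequalities and minima of vectors are componentwise. A *plant constant* depends only on the system, cost, constraint and margin data in Section 2. It never depends on $T$, on a probability law, or on a tuning parameter. The letter $C$ denotes such a constant and may change between occurrences.

## 2. Problem setup and preliminaries

Consider the system

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad k=0,\dots,T-1, \tag{1}$$

with $x_k\in\mathbb R^n$, and write $z_k=(x_k,u_k)$.

**Assumption 1.** The matrices $A,B$, the state $x_0$, and a compact set $\mathbb W$ containing all disturbances are known. The state is measured. The law $\mathbb P$ of $(w_0,\dots,w_{T-1})$ does not depend on the inputs.

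No other restriction is placed on $\mathbb P$. We write $\mathbb P_k$ for a Borel version of the law of $w_k$ given the history $(w_0,\dots,w_{k-1})$. A process is *causal* if its value at time $k$ is a Borel function of this history. A *policy* $\pi$ is a causal input process. Its cost is $J(\pi)=\sum_{k<T}\ell(z_k)$. It is *safe* if $z_k\in\mathbb Z$ for all $k$ and all sequences in $\mathbb W^T$.

**Assumption 2.** The hard constraint set $\mathbb Z$ is compact and convex, with diameter $D$. On $\mathbb Z$, the cost $\ell$ is $L$-Lipschitz and $\ell-\mu|\cdot|^2$ is convex for some $\mu>0$.

Positive definite quadratic costs are included.

**Definition 1** (*Conditional Value-at-Risk*). For $\varepsilon\in(0,1)$,

$$\mathrm{CVaR}_\varepsilon(Y)=\inf_\beta\{\beta+\varepsilon^{-1}\mathbb E(Y-\beta)^+\}.$$

As in Ning and You (2021), the risk constraints are $\mathrm{CVaR}_{\varepsilon_i}([H]_ix_{k+1}-[h]_i)\le0$, conditionally on the history at time $k$. Let $[\eta_k^{\mathbb P}]_i$ be the $\mathrm{CVaR}_{\varepsilon_i}$ of $[H]_iw_k$ under $\mathbb P_k$, and let $[\bar\eta]_i=\max_{w\in\mathbb W}[H]_iw$. A *tightening* is any causal process $\eta_k\le\bar\eta$. Define

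$$v_k(\pi;\eta)=\max_i\big([H(Ax_k+Bu_k)-h+\eta_k]_i\big)^+ . \tag{2}$$

The true risk constraints hold at time $k$ exactly when $v_k(\pi;\eta^{\mathbb P})=0$.

**Assumption 3.** There are a known backup policy, with trajectory $z_k^0=(x_k^0,u_k^0)$ starting from $x_0$, and a number $r>0$ with the following property. For all $k$ and all disturbance sequences, every $z$ with $|z-z_k^0|\le r$ satisfies $z\in\mathbb Z$ and $H[A\ B]z\le h-\bar\eta-r\mathbf 1$.

This is a strict robust feasibility condition of the kind used by Li et al. (2021). The backup may be far from optimal, so constraints may remain active throughout optimal operation.

**Definition 2** (*Violation and regret*). For a safe policy $\pi$,

$$\mathrm{Vio}(\pi;\mathbb P)=\mathbb E_{\mathbb P}\sum_{k<T}v_k(\pi;\eta^{\mathbb P}),$$

$$\mathrm{Reg}(\pi;\mathbb P)=\mathbb E_{\mathbb P}J(\pi)-\inf\{\mathbb E_{\mathbb P}J(\pi'):\ \pi'\text{ safe},\ \mathrm{Vio}(\pi';\mathbb P)=0\}.$$

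The benchmark knows $\mathbb P$ and may use any nonlinear feedback with memory. Slack at one time does not cancel a violation at another. Randomized policies need not be considered, because averaging over the randomization preserves safety and increases neither quantity.

## 3. Online learning based controllers

### 3.1. The learner and its redundancy

A *learner* assigns to each history, in a Borel manner, a predictive distribution $\mathbb Q_k$ on $\mathbb W$. Exact Bayesian inference, streaming variational inference and sliding-window estimation are all allowed. The predictions define a law $\mathbb Q$ on $\mathbb W^T$. The *redundancy* is

$$\kappa=\mathrm{KL}(\mathbb P\|\mathbb Q)=\sum_{k<T}\mathbb E_{\mathbb P}\,\mathrm{KL}(\mathbb P_k\|\mathbb Q_k). \tag{3}$$

It is the expected excess logarithmic loss of the learner and does not involve the plant.

### 3.2. A controller that enforces every update

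Fix any tightening $\eta$, for example one computed from a learned ambiguity set. Let $\Pi(\eta)$ consist of the safe policies with $v_k(\pi;\eta)=0$ for all $k$ and all disturbance sequences.

**Definition 3** (*Recoverability*). A policy $\pi\in\Pi(\eta)$ is *$N$-recoverable* if, for each $t$, some policy in $\Pi(\eta)$ agrees with $\pi$ at times $k<t$ and has $z_k=z_k^0$ for $t+N\le k<T$. We call the latter a *recovery of $\pi$ from time $t$*. The set of $N$-recoverable policies is $\Pi_N(\eta)$.

Recoverability plays the role of a terminal constraint at horizon $N$. The first controller is

$$\pi^{\mathrm I}\in\arg\min\{\mathbb E_{\mathbb Q}J(\pi):\pi\in\Pi_N(\eta)\}. \tag{4}$$

This convex problem is feasible because it admits the backup. Its solution plans for the learner's future updates, so it never loses feasibility and never rejects an update. For a Bayesian learner, it is the Bayes-optimal adaptive controller in $\Pi_N(\eta)$.

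### 3.3. A controller with violation budgets

Theorem 4(b) will show that enforcing all of the model's risk constraints can be very costly relative to the true ones. The second controller therefore allows limited violations.

Choose a real $\tau$ and an integer $M$ with $1\le\tau\le M\le T$, and set

$$\hat\eta_k=\min\{\bar\eta,\ \eta_k^{\mathbb Q}+\tau^{-1}\mathbf 1\}.$$

Divide time into blocks $I$ of length $M$, the last possibly shorter. Let $J_I=\sum_{k\in I}\ell(z_k)$ and $S_I=\sum_{k\in I}v_k(\pi;\hat\eta)$. Write $\mathbb E^I$ for expectation given the history at the start of $I$. Let $\mathcal K$ be the set of safe policies such that, for every block and every disturbance sequence,

$$x_{\min I}=x^0_{\min I},\qquad \mathbb E^I_{\mathbb Q}S_I\le C_0,\qquad S_I\le C_0\tau . \tag{5}$$

Here $C_0$ is the plant constant in (D.1). The set $\mathcal K$ is convex and contains the backup. The controller $\pi^{\mathrm{II}}\in\mathcal K$ minimizes the predicted cost of each block to within one:

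$$\mathbb E^I_{\mathbb Q}J_I(\pi^{\mathrm{II}})\le\mathbb E^I_{\mathbb Q}J_I(\pi)+1\quad\mathbb Q\text{-a.s., for every }\pi\in\mathcal K. \tag{6}$$

Such a policy exists. The essential infimum of $\mathbb E^I_{\mathbb Q}J_I$ over $\mathcal K$ is the infimum over a countable subfamily. At the start of $I$, select the first member that is within one of this infimum. The first condition in (5) allows the selected blocks to be concatenated.

## 4. The theoretical properties of the proposed controllers

### 4.1. The cost of learning under given constraints

**Theorem 1** (*Information inequality*). Under Assumptions 1–3, there are plant constants $a,c>0$ such that the following holds for every learner, every tightening $\eta$, and every integer $N\ge n$. With $\gamma=c/N$, any solution of (4) satisfies

$$\mathbb E_{\mathbb Q}\exp\{\gamma(J(\pi^{\mathrm I})-J(\pi))\}\le1\qquad\text{for all }\pi\in\Pi_N(\eta). \tag{7}$$

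For every law $\mathbb P$,

$$\mathbb E_{\mathbb P}J(\pi^{\mathrm I})-\inf_{\pi\in\Pi(\eta)}\mathbb E_{\mathbb P}J(\pi)\le\frac{N\kappa}{c}+LDTe^{-a(N-n)}. \tag{8}$$

In particular, if $1\le K\le T$ and $N=n+\lceil a^{-1}\ln(T/K)\rceil$, the right side of (8) is at most $C(\kappa+K)\ln(eT/K)$. If the minimum in (4) is not attained, sufficiently accurate approximate minimizers satisfy (7) and (8) with an arbitrarily small additive error.

The proof of **Theorem 1** is given in Appendix B.

**Remark 1.** The choice $K=1$ requires no knowledge of $\kappa$. The benchmark in (8) need not be recoverable. Strong convexity of the total cost alone gives (7) only with $\gamma$ of order $1/T$, which is useless when $\kappa\ge1$. The theorem replaces the horizon $T$ by the recovery time $N$.

**Remark 2.** Let $\pi\in\Pi_N(\eta)$ and $\mathbb P\ll\mathbb Q$. By (7) and Markov's inequality, with $\mathbb P$-probability at least $1-\delta$,

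$$J(\pi^{\mathrm I})-J(\pi)\le\frac Nc\Big(\ln\frac{d\mathbb P}{d\mathbb Q}+\ln\frac1\delta\Big).$$

The logarithmic factor in Theorem 1 cannot be removed.

**Theorem 2** (*Lower bound under hard constraints*). There is a plant satisfying Assumptions 1–3, with a polytope $\mathbb Z$, a quadratic tracking cost and no risk constraints, that has the following property. Whenever $K\ge1$ and $T/K\ge16$ are integers, there is a learner $\mathbb Q$ such that every safe policy has

$$\mathrm{Reg}(\pi;\mathbb P)\ge\frac K{80}\log_2\frac TK$$

for some $\mathbb P$ with $\mathrm{KL}(\mathbb P\|\mathbb Q)\le K$.

The proof of **Theorem 2** is given in Appendix C.

### 4.2. The cost of learning the risk constraints

**Theorem 3** (*Regret and true risk*). Under Assumptions 1–3, the policy $\pi^{\mathrm{II}}$ is safe, and for every learner and every law $\mathbb P$,

$$\mathrm{Vio}(\pi^{\mathrm{II}};\mathbb P)\le C\Big(\tau\kappa+\frac TM\Big),\qquad \mathrm{Reg}(\pi^{\mathrm{II}};\mathbb P)\le C\Big(M\kappa+\frac T\tau\Big). \tag{9}$$

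In particular, let $1\le K\le V\le\sqrt{KT}$, $\tau=V/K$ and $M=\lceil T/V\rceil$. Whenever $\kappa\le K$, the violation is at most $CV$ and the regret is at most $CKT/V$.

The proof of **Theorem 3** is given in Appendix D.

**Theorem 4** (*Lower bounds under risk constraints*). There is a plant with two states and a quadratic tracking cost, satisfying Assumptions 1–3, for which the following hold whenever $K$ and $T/K$ are positive integers.

(a) There is an i.i.d. law $\mathbb Q$ with the following property. If a safe policy has regret at most $R\ge0$ and violation at most $V$ under every piecewise i.i.d. law $\mathbb P$ with at most $2K$ changes and $\mathrm{KL}(\mathbb P\|\mathbb Q)\le K$, then

$$(R+64V)(K+64V)\ge KT/8. \tag{10}$$

(b) If $T\ge\max\{4K,320\}$, there is a learner $\mathbb Q$ with the following property. Every safe policy with $\mathrm{Vio}(\pi;\mathbb Q)\le K/320$ has $\mathrm{Reg}(\pi;\mathbb P)\ge2T$ for some piecewise i.i.d. law with $\mathrm{KL}(\mathbb P\|\mathbb Q)\le K$.

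The proof of **Theorem 4** is given in Appendix E.

**Remark 3.** For $K\le V\le\sqrt{KT}/260$, inequality (10) gives $R\ge KT/(1040V)$. This matches Theorem 3 without a logarithmic gap.

**Remark 4.** With $K=1$, part (b) shows that a controller that always obeys its model's risk constraints can have linear regret at redundancy at most one. With $K=T^{2/3}$, it shows that, for some learners, no controller has both regret and violation $O(\sqrt{(\kappa+1)T})$ for all $\mathbb P$. The balanced rate therefore requires tuning to $K$ in general.

## 5. Example with a time-varying multimodal distribution

Suppose that $\mathbb W$ has nonempty interior. Let $\Theta$ be a compact convex set of mean–covariance pairs, with nonempty interior and positive definite covariances. For $\theta\in\Theta$, let $f_\theta$ be the corresponding Gaussian density, restricted to $\mathbb W$ and normalized.

The learner is the exact posterior predictive of a DPMM with kernels $f_\theta$, concentration parameter one and uniform base measure. To allow for changes, its mixing measure is redrawn with probability $1/T$ before each step $k\ge1$.

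**Proposition 1.** Let $T\ge2$. Suppose that the disturbances are independent and that the horizon splits into segments, on each of which their density is a fixed finite mixture of the $f_\theta$. If the total number of components over all segments is $m\le T$, then $\kappa\le C'm\ln T$, where $C'$ depends only on $\mathbb W$ and $\Theta$.

The proof, in Appendix F, is a standard prior-mass argument with a switching prior (cf. Willems, 1996).

Without knowing the components or the change points, $\pi^{\mathrm I}$ therefore comes within $O(m\log^2T)$ of the informed optimum for the same tightening. With $\tau=M=\lceil\sqrt T\rceil$, the policy $\pi^{\mathrm{II}}$ has regret and true CVaR violation $O(m\sqrt T\log T)$. If $m$ is known and $C'm\ln T\le T$, both improve to $O(\sqrt{mT\log T})$. No separation between components or change points is needed.

## 6. Conclusions

For known linear systems with a strongly convex cost and a strictly robust backup, a redundancy bound for the learner yields closed-loop guarantees against all causal controllers. In the worst case, learning under given constraints costs order $K\log(eT/K)$. Learning the risk constraints as well makes the product of regret and violation of order $KT$, over the range in Remark 3. The controllers here differ from the quadratic-programming scheme of Ning and You (2021). Whether the same guarantees can be reached with bounded memory and tractable online optimization remains open.

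## Appendix A. Two auxiliary tools

**Deviation coordinates.** For a policy, put $\zeta_k=z_k-z_k^0$, and let $\xi_k$ be the state part of $\zeta_k$. Then

$$\xi_0=0,\qquad\xi_{k+1}=[A\ B]\zeta_k. \tag{A.1}$$

Conversely, every causal solution of (A.1) defines a policy. All $\xi_k$ lie in the reachable subspace $\mathcal S$ of $(A,B)$. Choose $F$ with $(A+BF)^n=0$ on $\mathcal S$, and define on $\mathcal S$

$$G_i=\begin{bmatrix}I_n\\F\end{bmatrix}(A+BF)^i,\qquad c_0=\max\Big\{1,\sum_{i<n}\|G_i\|\Big\},\qquad a=\frac r{3nc_0D}.$$

The sequence $(G_ie)_{i\ge0}$ obeys the recursion in (A.1), starts from the state $e$, and vanishes for $i\ge n$. Note that $r\le D$.

**Lemma 1** (*Slowly varying margins*). Let $\pi$ be safe. Let $\alpha_k\in(0,1]$ be causal, with $|\ln\alpha_k-\ln\alpha_{k-1}|\le a$ and $\alpha_k=\alpha_0$ for $k<0$. Then there is a safe policy $\pi'$ with

$$\zeta'_k=(1-\alpha_k)\zeta_k+\alpha_kb_k,\qquad|b_k|\le r,$$

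where $b_k=0$ whenever $\alpha_{k-n}=\dots=\alpha_k$. Moreover, for every tightening $\eta$,

$$|z'_k-z_k|\le D\alpha_k,\qquad v_k(\pi';\eta)\le\big((1-\alpha_k)v_k(\pi;\eta)-r\alpha_k\big)^+. \tag{A.2}$$

**Proof.** Put $e_k=(\alpha_k-\alpha_{k-1})\xi_k$, with $e_k=0$ for $k\le0$, and set $\alpha_kb_k=\sum_{i<n}G_ie_{k-i}$. Substitution verifies (A.1). For $i<n$ we have $|e_{k-i}|\le Da\exp(an)\alpha_k\le3Da\alpha_k$, so $|b_k|\le r$. Thus $z'_k$ is a convex combination of $z_k$ and $z_k^0+b_k$. Assumption 3 gives safety and (A.2). □

**Change of measure.** For probability measures $P,Q$ and bounded $Y$, the Donsker–Varadhan inequality states that

$$\mathbb E_PY\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^Y. \tag{A.3}$$

Suppose that $0\le Y\le b$. Apply (A.3) to $\pm Y/b$, and use $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$. This gives

$$\mathbb E_PY\le2\mathbb E_QY+b\,\mathrm{KL}(P\|Q),\qquad\mathbb E_QY\le2\mathbb E_PY+2b\,\mathrm{KL}(P\|Q). \tag{A.4}$$

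Symbols introduced in the remaining appendices are local to each.

## Appendix B. Proof of Theorem 1

The main step holds for each disturbance sequence separately.

**Lemma 2** (*Safe reinvestment*). There is a plant constant $c>0$ with the following property. Let $N\ge n$ and $\gamma=c/N$. There is $p>0$, depending only on the plant, $N$ and $T$, such that for all $\pi,\pi'\in\Pi_N(\eta)$, some $\bar\pi\in\Pi_N(\eta)$ satisfies, on every disturbance sequence,

$$J(\bar\pi)\le J(\pi)-\frac p\gamma\Big(e^{\gamma(J(\pi)-J(\pi'))}-1\Big). \tag{B.1}$$

**Proof.** At time $k$, the constraints defining $\Pi(\eta)$ require $\zeta_k$ to lie in a history-dependent convex set $\mathcal C_k$. This set has diameter at most $D$ and contains the ball of radius $r$ about zero. Write $\Delta_k=\zeta'_k-\zeta_k$ and $\zeta^{[q]}_k=\zeta_k+q\Delta_k$, with $\xi^{[q]}_k$ and $z^{[q]}_k$ defined accordingly.

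*Step 1: weights and margins.* Divide time into blocks $j=0,1,\dots$ of length $3N$, truncating the last at $T$. With sums taken over block $j$, put

$$X_j=\sum_k(\ell(z_k)-\ell(z'_k)),\qquad E_j=\sum_k|\Delta_k|^2.$$

Then $X_j^2\le3NL^2E_j$. We require $c\le1/(6LD)$, so that $|\gamma X_j|\le1/2$.

The desired weights on $\pi'$ are $q_0=p$ and $q_{j+1}=q_je^{\gamma X_j}$. The weight in use at the start of block $j$ is $s_j$. We set $s_0=p$, and Step 2 chooses $s_{j+1}\in\{s_j,q_j\}$. For a plant constant $\Gamma\ge1$ fixed in Step 5, define

$$d_j=\frac{(q_j-s_j)^2}{q_j},\qquad\alpha_j=\max\{\rho\alpha_{j-1},\Gamma d_j\},\qquad\alpha_{-1}=0,$$

where $\rho=1-r/(2c_0D)\in[1/2,1)$. The numbers $q_j,s_j,\alpha_j$ are known at the start of block $j$.

Let $\Lambda=e^{\gamma LDT}$ and $p=1/(2\Gamma\Lambda^3)$. Since $q_j,s_j\in[p/\Lambda,p\Lambda]$, we have $d_j\le p\Lambda^3$. Hence $q_j,s_j,\alpha_j\le1/2$.

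*Step 2: construction.* Let block $j$ start at time $t$. We maintain the invariant

$$\bar\xi_t=(1-\alpha_{j-1})\xi_t^{[s_j]}, \tag{B.2}$$

which holds at $t=0$. Let $\zeta^{\rm rec}$ be the mixture, with weights $1-s_j$ and $s_j$, of recoveries of $\pi$ and $\pi'$ from time $t$. For $t\le k<t+N$, use

$$\bar\zeta_k=(1-\alpha_j)\zeta_k^{[s_j]}+(\alpha_j-\rho\alpha_{j-1})\zeta_k^{\rm rec}+G_{k-t}e,\qquad e=-(1-\rho)\alpha_{j-1}\xi_t^{[s_j]}. \tag{B.3}$$

The state part of (B.3) at time $t$ agrees with (B.2). Also $|G_{k-t}e|\le r\alpha_{j-1}/2\le r\rho\alpha_{j-1}$. Thus (B.3) is a convex combination of three points of $\mathcal C_k$, with weights $1-\alpha_j$, $\alpha_j-\rho\alpha_{j-1}$ and $\rho\alpha_{j-1}$.

From time $t+N$, the last two terms vanish. Continue with $\bar\zeta_k=(1-\alpha_j)\zeta_k^{[s_j]}$ until the first $k'\in[t+N,t+2N)$ at which

$$c_0|q_j-s_j|\,|\Delta_{k'}|\le r\alpha_j. \tag{B.4}$$

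If there is no such time, the update is *rejected*: keep this formula to the end of the block and put $s_{j+1}=s_j$. Otherwise put $s_{j+1}=q_j$ and use, from $k'$ to the end of the block,

$$\bar\zeta_k=(1-\alpha_j)\zeta_k^{[q_j]}+G_{k-k'}e',\qquad e'=(1-\alpha_j)\big(\xi_{k'}^{[s_j]}-\xi_{k'}^{[q_j]}\big). \tag{B.5}$$

The two formulas give the same state at $k'$. By (B.4), $|G_{k-k'}e'|\le r\alpha_j$, so again $\bar\zeta_k\in\mathcal C_k$. The correction has vanished by time $t+3N$, which restores (B.2). Therefore $\bar\pi\in\Pi(\eta)$.

To recover $\bar\pi$ from any time $t'$, freeze the formula and the coefficients in force at $t'$. Replace its first term by the same combination of recoveries of $\pi$ and $\pi'$ from $t'$, and let the other terms run on. The result stays in $\mathcal C_k$ and vanishes from time $t'+N$. Hence $\bar\pi\in\Pi_N(\eta)$.

*Step 3: cost of a block.* Strong convexity and $q_j\le1/2$ give

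$$\sum_k\big(\ell(z_k^{[q_j]})-\ell(z_k)\big)\le-q_jX_j-\frac\mu2q_jE_j.$$

Since $e^y-1\le y+y^2$ for $|y|\le1$,

$$-q_jX_j\le-\frac{q_{j+1}-q_j}\gamma+3cL^2q_jE_j.$$

Throughout the block, $|\bar\zeta_k-\zeta_k^{[q_j]}|\le D\alpha_j+|q_j-s_j||\Delta_k|$. Moreover,

$$L|q_j-s_j|\sum_k|\Delta_k|\le L\sqrt{3Nd_j\,q_jE_j}\le\frac\mu4q_jE_j+\frac{3NL^2}\mu d_j.$$

Adding these estimates gives

$$\sum_k\big(\ell(\bar z_k)-\ell(z_k)\big)\le-\frac{q_{j+1}-q_j}\gamma+\Big(3cL^2-\frac\mu4\Big)q_jE_j+3NLD\alpha_j+\frac{3NL^2}\mu d_j. \tag{B.6}$$

*Step 4: size of the pending update.* Suppose that the update is rejected in a complete block $j$. Then (B.4) fails at $N$ times, and in particular $q_j\ne s_j$. Since $\alpha_j\ge\Gamma d_j$, at each of these times

$$q_j|\Delta_k|^2>(r\Gamma/c_0)^2d_j.$$

Summing gives $Nd_j\le c_0^2q_jE_j/(r\Gamma)^2$.

In every block, $q_{j+1}\ge q_j/2$ and $|q_{j+1}-q_j|\le2\gamma q_j|X_j|$. Consequently,

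$$d_{j+1}\le16\gamma^2q_jX_j^2+4d_j\mathbf 1\{\text{rejection in block }j\}.$$

Since $d_0=0$, and only the last block can be incomplete,

$$N\sum_jd_j\le\Big(48c^2L^2+\frac{4c_0^2}{r^2\Gamma^2}\Big)\sum_jq_jE_j. \tag{B.7}$$

*Step 5: choice of constants.* The definition of $\alpha_j$ gives $\sum_j\alpha_j\le\Gamma(1-\rho)^{-1}\sum_jd_j$. Sum (B.6) over the blocks and apply (B.7). The coefficient of $\sum_jq_jE_j$ is at most

$$3cL^2-\frac\mu4+3\Big(\frac{LD\Gamma}{1-\rho}+\frac{L^2}\mu\Big)\Big(48c^2L^2+\frac{4c_0^2}{r^2\Gamma^2}\Big).$$

Choose first $\Gamma$ large and then $c$ small so that this is nonpositive. Neither choice involves $N$, $T$ or $\eta$. The remaining terms telescope, and the final desired weight is $pe^{\gamma(J(\pi)-J(\pi'))}$. This proves (B.1). □

**Proof of the theorem.** Suppose that $\pi^{\mathrm I}$ is within $\delta\ge0$ of the infimum in (4). Apply Lemma 2 to $\pi^{\mathrm I}$ and any $\pi'\in\Pi_N(\eta)$, and take $\mathbb Q$-expectations. Since $\bar\pi$ is feasible for (4),

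$$\mathbb E_{\mathbb Q}e^{\gamma(J(\pi^{\mathrm I})-J(\pi'))}\le1+\gamma\delta/p.$$

This gives (7). By (A.3), it also gives

$$\mathbb E_{\mathbb P}[J(\pi^{\mathrm I})-J(\pi')]\le\kappa/\gamma+\delta/p. \tag{B.8}$$

Now take any $\pi\in\Pi(\eta)$, let $\alpha=e^{-a(N-n)}$, and let $\pi'$ have deviation $(1-\alpha)\zeta$. Then $J(\pi')\le J(\pi)+LDT\alpha$. Lemma 1, applied to $\pi$ with $\alpha_k=\min\{1,\alpha e^{a(k-t)^+}\}$, gives a recovery of $\pi'$ from time $t$. Thus $\pi'\in\Pi_N(\eta)$, and (B.8) proves (8). The error terms tend to zero with $\delta$, uniformly in $\pi$ and $\mathbb P$. □

## Appendix C. Proof of Theorem 2

**The plant.** The state is $(d,y,g,s)$ and the input is $(u^1,u^2)$, with

$$d_{k+1}=u_k^1,\qquad y_{k+1}=u_k^2,\qquad g_{k+1}=w_k^1\in[0,1],\qquad s_{k+1}=w_k^2\in[-1,1].$$

The initial state is $(1/2,0,0,0)$. The polytope $\mathbb Z$ is given by

$$0\le d\le1,\qquad0\le u^1\le\min\{1,2d\},\qquad|u^2-y|\le d+g,\qquad|y|,|u^2|,|g|,|s|\le2.$$

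Thus $d$ is a reserve of authority that can at most double in one step, and $g$ temporarily frees $y$. The cost is

$$\ell=(d+1)^2+(y-s)^2+s^2+g^2+|u|^2.$$

The constant input $(1/2,0)$ is a valid backup. Since $u^2_{k-1}=y_k$ and $y^2+(y-s)^2=2(y-s/2)^2+s^2/2$, every safe policy satisfies

$$J\ge\Psi+\sum_{k=1}^{T-1}\big[2d_k+2(y_k-s_k/2)^2\big], \tag{C.1}$$

where $\Psi=9/4+\sum_{k=1}^{T-1}(1+\frac32s_k^2+g_k^2)$ does not depend on the policy.

**The laws.** Divide time into $K$ epochs of equal length, and count local time from zero in each. Put $l=\lfloor T/(2K)\rfloor$ and $m=\lfloor\frac12\log_2l\rfloor\ge1$. Each epoch has a sign $\beta\in\{-1,1\}$ and an independent time $\sigma$, uniform on $\{1,\dots,l\}$. Set $g=1$ at local times $\sigma$ and $\sigma+m$, and $s=\beta$ at local times $\sigma+1,\dots,\sigma+m$. Both are zero otherwise.

Each of the $2^K$ sign patterns defines a law $\mathbb P$. Their uniform mixture $\mathbb Q$ satisfies $\mathrm{KL}(\mathbb P\|\mathbb Q)\le K\ln2$.

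A controller that knows the signs knows $s_{k+1}$ at time $k$. It uses $u_k^1=0$ and takes for $u_k^2$ its prediction of $s_{k+1}/2$, clipped to $[y_k-g_k,y_k+g_k]$. This policy is safe on all sequences and has $J=\Psi$ almost surely.

**The loss in one epoch.** Draw the signs uniformly, and condition on everything before the epoch. For $1\le t\le l$, the value of $d_t$ is the same on the whole event $\{\sigma\ge t\}$. Let $\mathcal T$ be the set of $t$ for which this value exceeds $2^{-m-3}$.

If $|\mathcal T|\ge l/2$, the terms $2d_k$ in (C.1) contribute, in expectation, at least

$$2^{-m-2}\sum_{t\in\mathcal T}\Pr(\sigma\ge t)\ge2^{-m-2}\frac{|\mathcal T|^2}{2l}\ge2^{-m-5}l\ge2^{m-5}\ge\frac m{16}.$$

Otherwise, $d_\sigma\le2^{-m-3}$ with probability at least $1/2$. The value $y_{\sigma+1}$ is chosen before $\beta$ is revealed. With probability at least $1/4$, we therefore have both this bound and $\beta y_{\sigma+1}\le0$. Between local times $\sigma+1$ and $\sigma+m$, the coordinate $y$ then moves by at most $\sum_{i=1}^{m-1}2^id_\sigma\le1/8$. Hence $|y_k-s_k/2|\ge3/8$ at $m$ times. The expected contribution is at least $\frac14\cdot2m\cdot\frac9{64}\ge\frac m{16}$.

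The regret averaged over the sign patterns is thus at least $Km/16$. Finally, $\log_2(T/K)<2m+3\le5m$. □

## Appendix D. Proof of Theorem 3

Assume $\kappa<\infty$, so that $\mathbb P\ll\mathbb Q$. Conditional expectations are computed from the fixed kernels $\mathbb P_k$ and $\mathbb Q_k$.

Let $\omega$ be the maximum over $i$ of the length of the range of $[H]_iw$ on $\mathbb W$, divided by $\varepsilon_i$. Every safe policy has $v_k\le\bar v:=\|H[A\ B]\|D$ for every tightening. Set

$$C_1=1+\bar v(1+1/a),\qquad C_0=C_1(2+r/2)+\omega^2/(2r). \tag{D.1}$$

*Step 1: errors in the tightening.* Let $\Delta_k=\max_i|[\eta_k^{\mathbb P}-\eta_k^{\mathbb Q}]_i|$. In Definition 1, $\beta$ can be restricted to the interval between the extreme values of $[H]_iw$. Hence $\Delta_k\le\omega\,\mathrm{TV}(\mathbb P_k,\mathbb Q_k)$, where TV is total variation distance. Pinsker's inequality gives $\Delta_k^2\le\frac12\omega^2\mathrm{KL}(\mathbb P_k\|\mathbb Q_k)$.

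Let $\kappa_I=\mathbb E^I_{\mathbb P}\sum_{k\in I}\mathrm{KL}(\mathbb P_k\|\mathbb Q_k)$. This is the divergence between the two conditional laws of the block, and $\sum_I\mathbb E_{\mathbb P}\kappa_I=\kappa$. Since $(y-b)^+\le y^2/(4b)$ for $b>0$,

$$\mathbb E^I_{\mathbb P}\sum_{k\in I}(\Delta_k-b)^+\le\frac{\omega^2\kappa_I}{8b}. \tag{D.2}$$

*Step 2: violation.* Because $\eta^{\mathbb P}\le\bar\eta$,

$$v_k(\pi;\eta^{\mathbb P})\le v_k(\pi;\hat\eta)+(\Delta_k-1/\tau)^+.$$

For $\pi\in\mathcal K$, (5) and (A.4) give $\mathbb E^I_{\mathbb P}S_I\le2C_0+C_0\tau\kappa_I$. There are at most $2T/M$ blocks. Together with (D.2), this proves the first bound in (9).

*Step 3: moving the benchmark into $\mathcal K$.* Fix a safe $\pi$ with $\mathrm{Vio}(\pi;\mathbb P)=0$. At the start of a block $I=[t,t')$, put

$$\lambda=\min\{1,\ \kappa_I+2/(r\tau)\}.$$

On the $\mathbb P$-null set of histories where $\mathbb E^I_{\mathbb P}\sum_{k\in I}v_k(\pi;\eta^{\mathbb P})>0$, put $\lambda=1$ instead. Define $Y_k=(v_k(\pi;\hat\eta)-r\lambda)^+$. Let $\theta$ be the first $k\in I$ with $\sum_{i=t}^kY_i>1/\lambda$. Put $\theta=\infty$ if there is no such time or if $\lambda=1$. For $k\in I$, set

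$$\alpha_k=\min\Big\{1,\ \max\big\{\lambda e^{a(k-\theta)^+},\ e^{-a(k-t)},\ e^{-a(t'-n-k)}\big\}\Big\}.$$

This process is causal and equals one at the first step and the last $n$ steps of each block. Its logarithm changes by at most $a$ per step. Lemma 1 therefore gives a safe policy $\pi'$ with $\xi'=0$ at the start of every block.

If $\lambda=1$, then $S_I(\pi')=0$ by (A.2). Suppose that $\lambda<1$. By (A.2), $v_k(\pi';\hat\eta)\le Y_k$, and this violation is zero for $k\ge\theta+a^{-1}\ln(1/\lambda)$. Thus, on every sequence,

$$S_I(\pi')\le\frac1\lambda+\bar v\Big(1+\frac{\ln(1/\lambda)}a\Big)\le\frac{C_1}\lambda\le C_0\tau. \tag{D.3}$$

Under the conditional true law, $v_k(\pi;\hat\eta)\le\Delta_k+1/\tau$ almost surely. Since $1/\tau\le r\lambda/2$, inequality (D.2) and Markov's inequality give

$$\mathbb E^I_{\mathbb P}\sum_{k\in I}Y_k\le\frac{\omega^2\kappa_I}{4r\lambda},\qquad\mathbb E^I_{\mathbb P}\mathbf 1\{\theta<\infty\}\le\frac{\omega^2\kappa_I}{4r}. \tag{D.4}$$

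Apply the second inequality in (A.4) with $b=C_1/\lambda$. Since $\kappa_I\le\lambda$,

$$\mathbb E^I_{\mathbb Q}S_I(\pi')\le\Big(\frac{\omega^2}{2r}+2C_1\Big)\frac{\kappa_I}\lambda\le C_0.$$

Hence $\pi'\in\mathcal K$. In every block, $\sum_{k\in I}\alpha_k\le M\lambda+M\mathbf 1\{\theta<\infty\}+C$. By (A.2) and (D.4),

$$\mathbb E_{\mathbb P}[J(\pi')-J(\pi)]\le C(M\kappa+T/\tau+T/M). \tag{D.5}$$

*Step 4: comparison within $\mathcal K$.* Let $X=J_I(\pi^{\mathrm{II}})-J_I(\pi')$ and $E=\sum_{k\in I}|z_k^{\mathrm{II}}-z'_k|^2$. The midpoint of the two policies belongs to $\mathcal K$. Its block cost lies at least $\mu E/4$ below the average of their block costs. By (6),

$$\mathbb E^I_{\mathbb Q}X\le2-\frac\mu2\mathbb E^I_{\mathbb Q}E.$$

Also $|X|\le LDM$ and $X^2\le L^2ME$. With $\gamma'=M^{-1}\min\{1/(LD),\mu/(2L^2)\}$, it follows that

$$\mathbb E^I_{\mathbb Q}e^{\gamma'X}\le1+\gamma'\mathbb E^I_{\mathbb Q}X+\gamma'^2\mathbb E^I_{\mathbb Q}X^2\le1+2\gamma'.$$

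By (A.3), $\mathbb E^I_{\mathbb P}X\le\kappa_I/\gamma'+2$ holds $\mathbb P$-almost surely. Sum over the blocks, add (D.5), and use $M\ge\tau$. Taking the infimum over the benchmark policies $\pi$ proves the second bound in (9). □

## Appendix E. Proof of Theorem 4

**The plant.** Take

$$x^1_{k+1}=u_k+w_k,\qquad x^2_{k+1}=x_k^1,\qquad w_k\in[0,2],\qquad x_0=(-3,-3).$$

The hard constraints are $|u|\le4$ and $|x^1|,|x^2|\le7$. Let $H=I_2$, $h=(0,1)$, $\varepsilon_1=\varepsilon_2=1/2$, and $\ell=|x|^2+(u-20)^2$. The input $u=-3$ is a backup with $r=1/2$.

Up to a constant, $J$ is the sum of the terms $(u_k-20)^2+m_k(u_k+w_k)^2$, with $m_k\in\{0,1,2\}$. Each has derivative in $[-64,-8]$ with respect to $u_k$. For any two safe policies, therefore,

$$J(\pi)-J(\pi^*)\ge\sum_k\big[8(u_k^*-u_k)^+-64(u_k-u_k^*)^+\big]. \tag{E.1}$$

**Part (a).** The argument uses windows too short for reliable detection, as in Besbes et al. (2015). Let $\mathbb Q$ be i.i.d. Bernoulli$(1/4)$, and set $l=\lfloor(64V/K)^2\rfloor+1$. If $l>T/K$, then $(64V)^2\ge KT$ and (10) holds. Assume $l\le T/K$, and put $g=1/(8\sqrt l)$.

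Divide time into $K$ equal epochs. In each, place $\lfloor T/(Kl)\rfloor$ disjoint windows of length $l$. These cover at least half of the epoch. Independently for each epoch, make no change with probability $1/2$. Otherwise, choose one window uniformly and use Bernoulli$(1/4+g)$ disturbances in it.

A changed window has divergence at most $16lg^2/3=1/12$ from an unchanged one, and hence total variation distance at most $1/4$. Every resulting law belongs to the class in part (a).

If $w_k$ is Bernoulli$(p_k)$, then $[\eta_k^{\mathbb P}]_1=2p_k$. The inputs $u_k^*=-2p_k$ have zero violation, and every policy has $v_k\ge(u_k-u_k^*)^+$.

Call a step *bold* if $u_k>-1/2-g$. For each epoch, consider the expected fraction of its window steps that are bold, given that this epoch is unchanged. Let $\beta$ be the average of these fractions over the epochs. In an unchanged epoch, a step that is not bold has $u_k^*-u_k\ge g$. Averaging (E.1) over the laws gives

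$$R+64V\ge2gT(1-\beta).$$

In a changed window, a bold step has violation at least $g$. Changing a window reduces its expected fraction of bold steps by at most $1/4$. Thus

$$V\ge\tfrac12glK(\beta-1/4).$$

If $\beta\ge1/2$, this gives $V\ge K\sqrt l/64>V$, a contradiction. Hence

$$R+64V\ge gT\ge\frac T{8(1+64V/K)},$$

which is (10).

**Part (b).** Use $K$ epochs of length $l=T/K\ge4$. In a *quiet* epoch, $w_k=0$. In a *noisy* epoch, the $w_k$ are independent, equal to $2$ with probability $1/l$, and zero otherwise. Let $\mathbb Q$ be the uniform mixture of the $2^K$ resulting laws. Each has divergence at most $K\ln2$ from $\mathbb Q$.

A controller that knows the pattern has zero violation with $u=0$ in quiet epochs and $u=-1$ in noisy ones. Put $s_k=(u_k+1)^+\le5$. Apply (E.1) twice, passing through the constant policy $u=-1$. The regret of $\pi$, averaged over the patterns, is at least

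$$4T-64\,\mathbb E_{\mathbb Q}\sum_{k<T}s_k.$$

Since $(1-1/l)^l\ge1/4$, the posterior probability that the current epoch is noisy never falls below $1/5$. Hence $\mathbb Q_k\{2\}\ge1/(5l)$. For $k\le T-2$, the second risk constraint gives $v_{k+1}\ge s_k\mathbf 1\{w_k=2\}$. Therefore

$$\mathbb E_{\mathbb Q}\sum_{k<T}s_k\le5+5l\,\mathrm{Vio}(\pi;\mathbb Q).$$

If $\mathrm{Vio}(\pi;\mathbb Q)\le K/320$, the average regret is at least $3T-320\ge2T$. □

## Appendix F. Proof of Proposition 1

Constants in this proof depend only on $\mathbb W$ and $\Theta$. The densities $f_\theta$ lie between two positive constants on $\mathbb W$ and are uniformly Lipschitz in $\theta$.

In the stick-breaking representation (Sethuraman, 1994), the random mixture density is $\varphi_1$, where

$$\varphi_j=\beta_jf_{\theta_j}+(1-\beta_j)\varphi_{j+1}$$

and all $\beta_j\in[0,1]$ and $\theta_j\in\Theta$ are independent and uniform. A true mixture with $m'$ components has such a representation with parameters $\beta_j^*,\theta_j^*$ and $\beta^*_{m'}=1$.

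Suppose that $\beta_j$ and $\theta_j$ are within $T^{-2}$ of these values for all $j\le m'$. The recursion then gives $\sup_{\mathbb W}|\varphi_1-\varphi_1^*|=O(m'/T^2)=O(1/T)$. This event has prior probability at least $T^{-O(m')}$.

If there are $S\le m$ segments, the correct pattern of restarts has probability at least $T^{-S}/e$. With prior probability at least $T^{-O(m)}$, the model therefore has the correct restarts and approximates every segment as above. On this event, its joint density is at least a constant multiple of the true joint density, everywhere on $\mathbb W^T$. Thus $d\mathbb P/d\mathbb Q\le T^{O(m)}$, which proves the claim. □
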